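\documentclass[reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ISS}{\mathrm{ISS}}
\newcommand{\Hqsh}{H_{\mathrm{qsh}}}

\begin{document}

\title{Generalized iterated-sums signatures via evaluation of the last letter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Diehl, Ebrahimi-Fard and Tapia that the generalized iterated-sums signature is a character of a deformed quasi-shuffle Hopf algebra. It rests on two one-line identities for the operator that evaluates the last letter of a word. The Hopf algebra structure is obtained as a consequence, so no earlier result on quasi-shuffles or signatures is needed. The same operator yields their two theorems on polynomial transformations.
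\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The iterated-sums signature $\ISS$ of \cite{DET20} collects polynomial features of a time series into a linear form on words. A product of two features is a linear combination of features, and the rule for computing it is the \emph{quasi-shuffle product} \cite{Hof00}. In other words, $\ISS$ is a \emph{character}. The higher-order discrete signatures of F.~Kir\'aly and H.~Oberhauser \cite{KO19}, which insert a truncated exponential at each time step, do not obey this rule.

J.~Diehl, K.~Ebrahimi-Fard and N.~Tapia \cite{DET23} allow any formal power series $f$ without constant term at each step, and so define a generalized signature $\ISS^f$. Their main result states that $\ISS^f=\ISS\circ\Psi_f$, where $\Psi_f$ is Hoffman's map, and that for invertible $f$ this is a character of a deformed Hopf algebra $H_f$. Their proof uses Chen's identity and the coalgebra property of $\Psi_f$ \cite{FPT16} to reduce to one time step, where coefficients are compared. It then appeals to the character property of $\ISS$ \cite{DET20}, to Hoffman's theorem that quasi-shuffles form a Hopf algebra \cite{Hof00}, and to the inversion of $\Psi_f$ \cite{HI17}. The refinement to half-shuffles goes through Loday's description of free commutative quasi-shuffle algebras \cite{Lod07}. This is the only proof of the full statement that we know. For the exponential series see also \cite[Theorem 5.3]{DET20} and \cite[Section 5]{Nog26}.

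We replace this chain of results by a single operator. Letters are polynomial functions on $\R^d$, and $\partial_z$ replaces the last letter of a word by its value at $z\in\R^d$. The definitions of the product and of $\Psi_f$ say at once that
\[
 \id+\partial_z\ \text{ is multiplicative},
 \qquad\qquad
 \partial_z\circ\Psi_f=\Psi_f\circ f(\partial_z).
\]
A time step with increment $z$ acts on $\ISS$ by $\id+\partial_z$, and on $\ISS^f$ by $\id+f(\partial_z)$. The formula $\ISS^f=\ISS\circ\Psi_f$ and the character property follow, without induction on words and before the product is even known to be associative. The Hopf algebra axioms then hold because signatures separate the linear combinations of words. The theorems are those of \cite{DET23}, and our contribution is the argument. Its antecedents are recorded in Remarks~\ref{rem:credit} and~\ref{rem:qsym}. No cited result is used in the proofs.

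\smallskip

Section~\ref{sec:words} contains the definitions and the two identities. In Section~\ref{sec:sums} we prove the main result, Theorem~\ref{thm:main}, and then treat the two polynomial transformations of \cite{DET23}. Section~\ref{sec:conclusion} compares the two approaches.

\section{Quasi-shuffle products}
\label{sec:words}

Let $S(A)$ be the space of polynomials on $\R^d$ that vanish at $0$. The set $\mathfrak A$ of nonconstant monomials is a basis, whose elements we call \emph{letters}. Products of polynomials are written in square brackets, so that $[ab](z)=a(z)b(z)$, and $[\mathtt i]$ denotes the $i$th coordinate function.

The tensor algebra $H=H(\R^d)=T(S(A))$ has as a basis the words $w=a_1\dotsm a_k$ over $\mathfrak A$, including the empty word $\e$. The \emph{length} of $w$ is $\ell(w)=k$, and its \emph{weight} is the sum of the degrees of its letters. For $k\ge1$ we put $[w]=[a_1\dotsm a_k]\in\mathfrak A$. We write $H^+$ for the span of the nonempty words, $\varepsilon(h)$ for the coefficient of $\e$ in $h$, and
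\[
 \Delta w=\sum_{uv=w}u\otimes v
\]
for deconcatenation, which is coassociative with counit $\varepsilon$. The dual space $H'$ is the algebra of formal word series, with product $\langle RT,h\rangle=\langle R\otimes T,\Delta h\rangle$ and unit $\varepsilon$.

\begin{definition}
The \emph{quasi-shuffle product} is the bilinear map given by $\e\star u=u\star\e=u$ and
\begin{equation}\label{eq:qsh}
 ua\star vb=(u\star vb)a+(ua\star v)b+(u\star v)[ab]
\end{equation}
for words $u,v$ and letters $a,b$. The bilinear maps $\succ$ and $\bullet$, with values in $H^+$, are given by
\begin{equation}\label{eq:half}
 u\succ vb=(u\star v)b,\qquad ua\bullet vb=(u\star v)[ab],\qquad
 u\succ\e=u\bullet\e=\e\bullet u=0.
\end{equation}
\end{definition}

By construction $\star$ respects the weight, and $\varepsilon(u\star v)=\varepsilon(u)\varepsilon(v)$. A \emph{quasi-shuffle morphism} $H(\R^{d'})\to H(\R^d)$ is a linear map that preserves $\e$, $H^+$, $\succ$ and $\bullet$.

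\subsection{Deformation by a formal power series}

Throughout, $f(t)=\sum_{k\ge1}c_kt^k$ is a real formal power series. Following \cite{Hof00,HI17}, define a linear map $\Psi_f\colon H\to H$ by $\Psi_f(\e)=\e$ and
\begin{equation}\label{eq:Psi}
 \Psi_f(w)=\sum_{w=w_1\dotsm w_r}c_{\ell(w_1)}\dotsm c_{\ell(w_r)}\,[w_1]\dotsm[w_r],
\end{equation}
where the sum runs over the factorizations of $w$ into nonempty blocks. This map preserves the weight, and $\varepsilon\circ\Psi_f=\varepsilon$. Moreover, $\Psi_f(w)$ is $c_1^{\ell(w)}w$ plus a combination of shorter words, so $\Psi_f$ is bijective when $c_1\ne0$. In that case the \emph{deformed product} is
\[
 u\star_fv=\Psi_f^{-1}(\Psi_fu\star\Psi_fv),
\]
and $\succ_f$, $\bullet_f$ are obtained from $\succ$, $\bullet$ in the same way. We write $H_f=(H,\star_f,\Delta,\e,\varepsilon)$. The choice $f(t)=t$ gives $\Psi_f=\id$ and the undeformed structure $\Hqsh$.

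\begin{example}
If $c_1=1$ and $a,b$ are letters, then $\Psi_f(ab)=ab+c_2[ab]$, and therefore $a\star_fb=ab+ba+(1-2c_2)[ab]$.
\end{example}

\subsection{Evaluation of the last letter}

\begin{definition}
For $z\in\R^d$, the linear map $\partial_z\colon H\to H$ is given by
\[
 \partial_z\e=0,\qquad \partial_z(ua)=a(z)\,u.
\]
\end{definition}

Since $\partial_z$ lowers the length, $f(\partial_z)=\sum_kc_k\partial_z^k$ is a finite sum on each word.

\begin{lemma}\label{lem:key}
For all $z\in\R^d$ and $g,h\in H$,
\begin{align}
 (\id+\partial_z)(g\star h)&=(g+\partial_zg)\star(h+\partial_zh),\label{eq:mult}\\
 \partial_z\circ\Psi_f&=\Psi_f\circ f(\partial_z).\label{eq:inter}
\end{align}
\end{lemma}

\begin{proof}
It suffices to check both identities on words. The first is trivial if $g$ or $h$ is $\e$. For $g=ua$ and $h=vb$, by \eqref{eq:qsh}, both sides equal
\[
 ua\star vb+a(z)\,(u\star vb)+b(z)\,(ua\star v)+a(z)b(z)\,(u\star v).
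\]
Both sides of the second identity send a word $w$ to
\[
 \sum_{uv=w,\ v\ne\e}c_{\ell(v)}\,[v](z)\,\Psi_f(u).
\]
On the left, $v$ is the last block in \eqref{eq:Psi}. On the right, it is the suffix removed by $\partial_z^{\ell(v)}$.
\end{proof}

\begin{remark}\label{rem:credit}
Operators that delete an end letter are classical in automata theory. There the product rule \eqref{eq:mult} is familiar for the infiltration product; see for instance \cite{Cle25}. Identity \eqref{eq:inter} is a mirror image, evaluated at $z$, of the recursion for $\Psi_f$ in the proof of \cite[Theorem 4.1]{HI17}. It has the form of the relation between umbral operators and delta operators in \cite{RKO73}. The related description of $\Psi_f$ as the transpose of a substitution appears in \cite[Section 4]{Hof00} for the exponential, and in \cite[Section 4]{BNT22}. Letters are read as polynomial functions in \cite{BP23}.
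\end{remark}

\section{Signatures as products of operators}
\label{sec:sums}

A \emph{time series} is a sequence $x=(x_0,\dotsc,x_N)$ in $\R^d$, with $N\ge0$ arbitrary. Its increments are $\delta x_j=x_j-x_{j-1}$.

\begin{definition}[\cite{DET20,DET23}]\label{def:ISS}
Put $Z_j=\sum_{a\in\mathfrak A}a(\delta x_j)\,a\in H'$. For $0\le n\le m\le N$, the \emph{generalized iterated-sums signature} is
\[
 \ISS^f(x)_{n,m}=\bigl(\varepsilon+f(Z_{n+1})\bigr)\dotsm\bigl(\varepsilon+f(Z_m)\bigr)\in H'.
\]
The \emph{iterated-sums signature} $\ISS$ is the case $f(t)=t$, that is,
\begin{equation}\label{eq:sums}
 \langle\ISS(x)_{n,m},a_1\dotsm a_k\rangle
 =\sum_{n<j_1<\dotsb<j_k\le m}a_1(\delta x_{j_1})\dotsm a_k(\delta x_{j_k}).
\end{equation}
We omit the indices when $(n,m)=(0,N)$.
\end{definition}

Chen's identity is built into this definition: $\ISS^f(x)\,\ISS^f(y)$ is the generalized signature of a time series whose increments are those of $x$ followed by those of $y$.

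Write $\partial_j$ for $\partial_{\delta x_j}$. For $R\in H'$ we have $\langle RZ_j,ua\rangle=\langle R,u\rangle\,a(\delta x_j)$ and $\langle RZ_j,\e\rangle=0$. This says that $RZ_j=R\circ\partial_j$. Hence $Rf(Z_j)=R\circ f(\partial_j)$, and Definition~\ref{def:ISS} becomes
\begin{equation}\label{eq:op}
 \ISS^f(x)_{n,m}=\varepsilon\circ\bigl(\id+f(\partial_{n+1})\bigr)\circ\dotsb\circ\bigl(\id+f(\partial_m)\bigr).
\end{equation}

For the Hopf algebra axioms we also need that signatures separate the elements of $H$.

\begin{lemma}\label{lem:sep}
An element of $H$ on which every $\ISS(x)$ vanishes is zero. So is an element of $H\otimes H$ on which every $\ISS(x)\otimes\ISS(y)$ vanishes.
\end{lemma}

\begin{proof}
Let $x$ have $k$ increments $z_1,\dotsc,z_k$, and view $\langle\ISS(x),h\rangle$ as a polynomial in their coordinates. By \eqref{eq:sums}, words of length greater than $k$ contribute nothing, and each monomial from a word of length less than $k$ omits some $z_j$. So the coefficient of $a_1(z_1)\dotsm a_k(z_k)$ is the coefficient of $a_1\dotsm a_k$ in $h$. This proves the first claim. For the second, apply the first to each tensor factor in turn.
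\end{proof}

\begin{remark}\label{rem:qsym}
Lemma~\ref{lem:sep} is the linear independence of the monomial quasisymmetric functions of level $d$; see \cite{NT10} and \cite[Remark 3.5]{DET20}. Deducing Hopf algebra axioms from a polynomial realization, as we do below, is a standard device in that theory.
\end{remark}

\subsection{The character property}

\begin{theorem}[{\cite[Sections 2 and 3.1]{DET23}}]\label{thm:main}
Let $x$ be a time series and $0\le n\le m\le N$.
\begin{enumerate}
\item For every $f$, we have $\ISS^f(x)_{n,m}=\ISS(x)_{n,m}\circ\Psi_f$.
\item If $c_1\ne0$, then $R=\ISS^f(x)_{n,m}$ is a character of $H_f$: $\langle R,\e\rangle=1$ and
\[
 \langle R,u\star_fv\rangle=\langle R,u\rangle\langle R,v\rangle\qquad(u,v\in H).
\]
\item If $c_1\ne0$, then $H_f$ is a commutative connected graded Hopf algebra, and $\Psi_f\colon H_f\to\Hqsh$ is an isomorphism of Hopf algebras.
\end{enumerate}
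\end{theorem}

\begin{proof}
By \eqref{eq:op},
\begin{equation}\label{eq:proof}
 \ISS(x)_{n,m}\circ\Psi_f
 =\varepsilon\circ(\id+\partial_{n+1})\circ\dotsb\circ(\id+\partial_m)\circ\Psi_f.
\end{equation}

(1) Move $\Psi_f$ to the left using \eqref{eq:inter}. Each $\partial_j$ becomes $f(\partial_j)$, and $\varepsilon\circ\Psi_f=\varepsilon$. The result is \eqref{eq:op}.

(2) Every map on the right of \eqref{eq:proof} preserves units and products. Indeed, $\Psi_f$ takes $\star_f$ to $\star$ by definition, $\id+\partial_j$ preserves $\star$ by \eqref{eq:mult}, and $\varepsilon$ takes $\star$ to the product of $\R$.

(3) Let $G\subset H'$ be the set of all $\ISS^f(y)$, where $y$ ranges over time series. It consists of characters by (2), contains $\varepsilon$, and is closed under products by Chen's identity. By (1), Lemma~\ref{lem:sep} and the bijectivity of $\Psi_f$, identities in $H$ and in $H\otimes H$ may be tested against $R$ and $R\otimes T$ with $R,T\in G$. Thus $\star_f$ is commutative and associative with unit $\e$, because the product of $\R$ is so with unit $1$. Likewise $\Delta$ is multiplicative, because
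\[
 \langle R\otimes T,\Delta(u\star_fv)\rangle
 =\langle RT,u\star_fv\rangle
 =\langle RT,u\rangle\langle RT,v\rangle
 =\langle R\otimes T,\Delta u\star_f\Delta v\rangle.
\]
So $H_f$ is a bialgebra, graded by weight, with $\R\e$ in weight zero. Its antipode is the geometric series $\sum_{k\ge0}(\e\varepsilon-\id)^{*k}$ of convolution powers, whose $k$th term vanishes on words of length less than $k$.

Finally, $\Delta\Psi_f(w)=(\Psi_f\otimes\Psi_f)\Delta w$. Both sides sum the terms of \eqref{eq:Psi} with a tensor sign inserted between two blocks or at either end. Hence $\Psi_f$ is an isomorphism of bialgebras, and it respects the series for the antipode.
\end{proof}

The half-shuffle refinement needs no further tools. Given a sequence $(S_k)$ in $H'$, write $\delta\langle S,h\rangle_k=\langle S_k-S_{k-1},h\rangle$.

\begin{corollary}\label{cor:half}
Let $c_1\ne0$ and $S_k=\ISS^f(x)_{n,k}$. For all $u,v\in H$ and $n\le m\le N$,
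\begin{align*}
 \langle S_m,u\succ_fv\rangle&=\sum_{n<k\le m}\langle S_{k-1},u\rangle\,\delta\langle S,v\rangle_k,\\
 \langle S_m,u\bullet_fv\rangle&=\sum_{n<k\le m}\delta\langle S,u\rangle_k\,\delta\langle S,v\rangle_k.
\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(1) we may replace $u,v$ by $\Psi_fu,\Psi_fv$ and assume $f(t)=t$. Then $S_k-S_{k-1}=S_{k-1}\circ\partial_k$ by \eqref{eq:op}, while \eqref{eq:half} gives
\[
 \partial_k(u\succ v)=u\star\partial_kv,\qquad
 \partial_k(u\bullet v)=\partial_ku\star\partial_kv.
\]
Apply the character $S_{k-1}$ and sum over $k$, noting that $S_n=\varepsilon$ vanishes on $H^+$.
\end{proof}

\begin{remark}
The axioms of a commutative quasi-shuffle algebra also follow. They require that $\bullet$ be commutative and associative, and that on $H^+$
\begin{gather*}
 u\star v=u\succ v+v\succ u+u\bullet v,\\
 u\succ(v\succ w)=(u\star v)\succ w,\qquad (u\succ v)\bullet w=u\succ(v\bullet w).
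\end{gather*}
After substituting \eqref{eq:qsh} and \eqref{eq:half}, each is an instance of the commutativity or associativity of $\star$ and of the bracket. The map $\Psi_f$ transports them to $\succ_f$ and $\bullet_f$.
\end{remark}

\begin{example}
Take $f(t)=t+t^2/2!+\dotsb+t^p/p!$. On words whose letters are coordinate functions, $\ISS^f$ is the order $p$ signature of \cite{KO19}. As observed in \cite{DET23}, Theorem~\ref{thm:main} therefore extends that signature to a character.
\end{example}

\subsection{Polynomial maps applied to the increments}

Let $P=(p_1,\dotsc,p_{d'})\colon\R^d\to\R^{d'}$ be a polynomial map with $P(0)=0$. Denote by $\ISS^{P(\mathsf{inc})}(x)$ the iterated-sums signature of a time series with increments $P(\delta x_j)$. Define a linear map $\Phi^P\colon H(\R^{d'})\to H(\R^d)$ by $\Phi^P(\e)=\e$ and
\[
 \Phi^P(b_1\dotsm b_k)=(b_1\circ P)\otimes\dotsb\otimes(b_k\circ P).
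\]

\begin{theorem}[{\cite[Section 3.2]{DET23}}]
The map $\Phi^P$ is both a quasi-shuffle morphism and a morphism of Hopf algebras, and
\[
 \ISS^{P(\mathsf{inc})}(x)_{n,m}=\ISS(x)_{n,m}\circ\Phi^P.
\]
This linear form is a character of $\Hqsh(\R^{d'})$.
\end{theorem}

\begin{proof}
Since $\Phi^P$ acts letter by letter and respects the bracket, it is compatible with $\varepsilon$, with $\Delta$, and with the defining formulas \eqref{eq:qsh} and \eqref{eq:half}. Since $(b\circ P)(z)=b(P(z))$, we have
\[
 \partial_z\circ\Phi^P=\Phi^P\circ\partial_{P(z)}.
\]
Moving $\Phi^P$ to the left through \eqref{eq:op}, with $f(t)=t$, gives the identity. Its left side is a signature, and hence a character.
\end{proof}

\subsection{Polynomial maps applied to the time series}

Keep $P$ as above. Let $q_i\in H^+(\R^d)$ be the value of the polynomial $p_i$ at $([\mathtt 1],\dotsc,[\mathtt d])$ in the commutative algebra $(H,\star)$. The next result is a discrete counterpart of a theorem of L.~Colmenarejo and R.~Prei\ss{} \cite{CP20}.

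\begin{theorem}[{\cite[Section 3.3]{DET23}}]\label{thm:values}
There is a unique quasi-shuffle morphism $\Lambda_P\colon H(\R^{d'})\to H(\R^d)$ with $\Lambda_P([\mathtt i])=q_i$ for all $i$. If $x_0=0$ and $X=(P(x_0),\dotsc,P(x_N))$, then
\begin{equation}\label{eq:values}
 \ISS(X)_{0,k}=\ISS(x)_{0,k}\circ\Lambda_P\qquad(0\le k\le N).
\end{equation}
\end{theorem}

\begin{proof}
If the letter $b$ is the product of the coordinates $i_1,\dotsc,i_r$, then $ub=u\succ([\mathtt i_1]\bullet\dotsb\bullet[\mathtt i_r])$. So the only candidate is the linear map defined by
\[
 \Lambda_P(\e)=\e,\qquad\Lambda_P(ub)=\Lambda_P(u)\succ(q_{i_1}\bullet\dotsb\bullet q_{i_r}).
\]
It preserves $H^+$ and sends $[\mathtt i]$ to $q_i$.

Put $S_k=\ISS(x)_{0,k}$. This character sends $[\mathtt i]$ to the $i$th coordinate of $x_k$, so $\langle S_k,q_i\rangle=p_i(x_k)$. Corollary~\ref{cor:half} now gives
\[
 \langle S_k,\Lambda_P(ub)\rangle=\sum_{0<j\le k}\langle S_{j-1},\Lambda_P(u)\rangle\,b(\delta X_j).
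\]
Iterating this formula produces the sums \eqref{eq:sums} for $X$, which proves \eqref{eq:values}.

Let $\diamond$ be $\succ$ or $\bullet$. By \eqref{eq:values}, and by Corollary~\ref{cor:half} applied to $X$ and to $x$,
\[
 \langle\ISS(x),\Lambda_P(u\diamond v)\rangle
 =\langle\ISS(X),u\diamond v\rangle
 =\langle\ISS(x),\Lambda_Pu\diamond\Lambda_Pv\rangle.
\]
The condition $x_0=0$ does not restrict the increments, so $\Lambda_P$ preserves $\diamond$ by Lemma~\ref{lem:sep}.
\end{proof}

\begin{corollary}
For an arbitrary polynomial map $P$ and an arbitrary starting point $x_0$, identity \eqref{eq:values} holds with $\Lambda_{\tilde P}$ in place of $\Lambda_P$, where $\tilde P(z)=P(z+x_0)-P(x_0)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:values} to $\tilde P$ and $x-x_0$. The time series $x-x_0$ and $\tilde P(x-x_0)$ have the same increments as $x$ and $X$, respectively.
\end{proof}

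\section{Conclusion}
\label{sec:conclusion}

In \cite{DET23} the structure theory of quasi-shuffles comes first, and the properties of $\ISS^f$ are drawn from it. Here the formula for $\ISS^f$ and its character property are two readings of the single line \eqref{eq:proof}, and the structure theory follows. The inductions for commutativity, associativity and the multiplicativity of $\Delta$ in \cite{Hof00,HI17} give way to one comparison of coefficients, Lemma~\ref{lem:sep}. The same lemma replaces Loday's theorem in the construction of $\Lambda_P$.

Even the composition law of \cite{FPT16,HI17}, which we did not need, comes out in this way. For any series $g$ without constant term, \eqref{eq:inter} gives $g(\partial_z)\circ\Psi_f=\Psi_f\circ(g\circ f)(\partial_z)$. Hence $\ISS^g(x)\circ\Psi_f=\ISS^{g\circ f}(x)$ by \eqref{eq:op}, and $\Psi_g\circ\Psi_f=\Psi_{g\circ f}$ by Theorem~\ref{thm:main}(1) and Lemma~\ref{lem:sep}.

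\end{document}
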